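# Orthogonally Invariant Measures and the Power of Adaptive Information

Claude

*Autonomous unpublished manuscript*

We compare adaptive and non-adaptive information for the approximation of a linear operator, on the average with respect to an orthogonally invariant measure. The underlying Hilbert space is infinite dimensional and the measure has no atom at the origin. Munch's theorem that adaption does not help is shown to fail, for a suitable convex error criterion, whenever the measure is not Gaussian. We prove a sharp replacement. Suppose that the criterion is a convex nondecreasing function of a continuous seminorm, and that the operator has rank greater than $n$ modulo the kernel of the seminorm. Then, for $k\ge2$, a linear algorithm using $kn$ non-adaptive functionals matches every method using $n$ adaptive ones, up to any dilation of the error larger than $1/\cos(\pi/2k)$. This holds within every class of permitted functionals, and for coordinate functionals the constant is best possible.

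## 1. Introduction

Let $A$ be a bounded linear operator on a real, separable, infinite dimensional Hilbert space $\mathscr H$. We wish to recover $Af$ from *information* $Nf=y\in\mathbb R^n$ of the form
$$y_i=(f,g_i(y_1,\dots,y_{i-1})),\qquad 1\le i\le n,$$
where the $g_i$ are measurable. The information is *non-adaptive* if the $g_i$ are constant. Freezing their arguments at a point $y$ gives non-adaptive information $N_y$, which we call a *branch* of $N$. For a probability measure $\mu$ and an error functional $E:\mathscr H\to\mathbb R_+$, the *radius* of $N$ is
$$r(N)=\inf_\varphi\int_{\mathscr H}E(Af-\varphi Nf)\,d\mu(f),$$
the infimum being over measurable algorithms $\varphi:\mathbb R^n\to\mathscr H$. We write $r_c(N)$ for the radius belonging to $f\mapsto E(cf)$.

Throughout, $\mu$ has the form
$$\mu=\int_0^\infty\mu_{tC}\,d\nu(t).\tag{1}$$
Here $\mu_C$ is a centred Gaussian measure with injective covariance $C$, and $\nu$ is a probability measure on $(0,\infty)$ with finite mean. By [10, Theorem 2.2] these are exactly the orthogonally invariant measures without an atom at the origin; see also [3].

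Wasilkowski and Woźniakowski [13] proved that adaption does not help for orthogonally invariant measures and the squared error, and Li and Ylvisaker [9] gave a short proof. Wasilkowski [12] treated general criteria for Gaussian measures. Munch [10, Theorem 3.8] stated a common generalization, namely that
$$r(N)\ge\inf_y r(N_y)\tag{2}$$
for all measures (1) and all *allowable* $E$. These are the measurable $E$ whose sets $\{E<t\}$ are convex and balanced.

In this generality (2) is false. The first observations reveal something about the scale $t$ in (1), and if $E$ is not homogeneous, the best way to continue depends on that scale. In Section 2 we give a counterexample with $n=2$ for every non-Gaussian measure (1).

Our main result, proved in Section 3, is the inequality that takes the place of (2). Let $E=H\circ p$, where $p$ is a continuous seminorm and the kernel of $p\circ A$ has codimension greater than $n$. If $k\ge2$ and $0<c<\cos(\pi/2k)$, then there are $k$ branches such that
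$$r(N)\ge r_c(N_{y^1},\dots,N_{y^k}).\tag{3}$$
The same branches and the same linear algorithm serve for all $\nu$ and all convex nondecreasing $H$. For arbitrary nondecreasing $H$ the inequality holds with $jk$ branches and a factor $1+1/j$ on the left, for any $j\ge1$. This covers the probabilistic criterion and all the standard functionals of [10].

In Section 4 we show that the constant $\cos(\pi/2k)$ in (3) cannot be raised for any $k$. Even if the non-adaptive method may use arbitrary functionals, it needs asymptotically twice as many of them, and the order $k^{-2}$ of $1-c$ cannot be improved. We also show that a comparison of this type, with a constant factor, extends to all allowable $E$ exactly when $\nu$ has bounded support.

I know of no earlier correction of (2), nor of an earlier bound like (3). Comparisons that allow the non-adaptive method more functionals are familiar in the worst case and randomized settings; see [8]. It is also familiar that a Gaussian probabilistic error is controlled by a mean and a weak variance; see, e.g., [6]. That idea suggests combining two branches. To reach the exact constant we use Ehrhard's inequality [5] and reduce the problem to the selection of $k$ points from a planar set. This selection problem has been studied under the names of regret minimizing sets [11] and convex Pareto approximation [4]. Its order $k^{-2}$ is classical. I have not seen the exact constant stated, and a proof is included.

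## 2. The Radius of Adaptive Information

We realize $\mu$ as the law of $X=\sqrt T\,G$, where $T$ and $G$ are independent with laws $\nu$ and $\mu_C$. The letter $\gamma$ denotes a standard normal variable, and $\Phi$ its distribution function.

Let $F\subset\mathscr H$ be a finite dimensional subspace, with a basis $(g_i)$ orthonormal for $(C\cdot,\cdot)$. Put
$$\Pi_Ff=\sum_i(f,g_i)Cg_i,\qquad Z_F=A(I-\Pi_F)G,\qquad \psi(t,F)=\mathbb E\,E(\sqrt t\,Z_F).$$
The vector $(I-\Pi_F)G$ is uncorrelated with the variables $(G,g)$, $g\in F$, and hence independent of them. For allowable $E$ the function $\psi$ is nondecreasing in $t$.

Anderson's inequality [1, Sect. 2.8] states that $\mathbb P(Z+h\in B)\le\mathbb P(Z\in B)$ when $Z$ is centred Gaussian, $h$ is fixed, and $B$ is a convex balanced Borel set. If $F\subset F'$, then $Z_F$ is the sum of $Z_{F'}$ and an independent vector. Hence, for such $B$,
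$$\mathbb P(Z_F\in B)\le\mathbb P(Z_{F'}\in B).\tag{4}$$

Given information $N$, let $F(y)$ be the span of $g_1(y),\dots,g_n(y)$. Gram–Schmidt orthogonalization along each branch changes neither the σ-field generated by $N$ nor the spaces $F(Nf)$. We may therefore assume that the nonzero $g_i(y)$ are orthonormal for $(C\cdot,\cdot)$. The next lemma is the Gaussian argument of [12], applied conditionally on $T$.

**Lemma 2.1.** *For allowable $E$ and $c>0$,*
$$r_c(N)=\mathbb E\,\psi\big(c^2T,F(NX)\big).\tag{5}$$
*This value is attained by the spline algorithm $\varphi(y)=\sum_i y_iACg_i(y)$, which is linear if $N$ is non-adaptive.*

*Proof.* Write $\Pi_i$ for the projection belonging to the span of $g_1(y),\dots,g_i(y)$. We claim that, given $T=t$ and $y_1,\dots,y_i$, the vector $X$ has the law of
$$\sum_{l\le i}y_lCg_l(y)+\sqrt t\,(I-\Pi_i)G.$$
This is clear for $i=0$. Suppose it holds for $i$. Under the conditioning, $g=g_{i+1}(y)$ is fixed, and by orthogonality the next observation is $\sqrt t\,(G,g)$. The two terms in
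$$(I-\Pi_i)G=(G,g)Cg+(I-\Pi_{i+1})G$$
are independent, which proves the claim for $i+1$.

Thus, given $T=t$ and $NX=y$, the error of the spline algorithm has the law of $\sqrt t\,Z_{F(y)}$. The error of any other algorithm is a translate of it. Apply Anderson's inequality to the sublevel sets of $E(c\,\cdot)$ and integrate. ∎

Our examples use $A=I$ and the *coordinates* $\xi_i(f)=\lambda_i^{-1/2}(f,\eta_i)$, where $(\eta_i)$ is an orthonormal basis with $C\eta_i=\lambda_i\eta_i$. The $\xi_i(G)$ are independent standard normal variables. The covariance matrix $R$ of any finite set of coordinates of $Z_F$ satisfies
$$0\le R\le I,\qquad \operatorname{tr}(I-R)\le\dim F.\tag{6}$$
Indeed, $I-R$ is the corresponding covariance matrix of $\Pi_FG$, whose rank is at most $\dim F$.

**Proposition 2.2.** *Let $A=I$ and suppose that $\nu$ is not a point mass. There are a continuous, even, convex $E$ and information $N$ with $n=2$ such that $r(N)<1\le r(N')$ for all non-adaptive $N'$ with two functionals.*

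*Proof.* Put $m_1=\mathbb E\sqrt T$, $m_2=\mathbb ET$, and
$$E=\frac{\xi_1^2+\xi_3^2}{m_2}+\frac{|\xi_2|}{m_1\mathbb E|\gamma|}.$$
By (5) and (6),
$$r(N')=R_{11}+R_{33}+\sqrt{R_{22}}\ge R_{11}+R_{22}+R_{33}\ge1.$$

Let $N$ evaluate $\xi_1$, and then $\xi_2$ if $|\xi_1|\le1$ and $\xi_3$ otherwise. With $\chi(t)=\mathbb P(\sqrt t\,|\gamma|\le1)$ and $U=T/m_2-\sqrt T/m_1$,
$$r(N)=\mathbb E\Big[\chi(T)\frac T{m_2}+(1-\chi(T))\frac{\sqrt T}{m_1}\Big]=1+\mathbb E[\chi(T)U].$$
The variable $U$ has mean zero and the sign of $T-t_0$, where $t_0=(m_2/m_1)^2$. Since $\chi$ is strictly decreasing and $T$ is not constant,
$$\mathbb E[\chi(T)U]=\mathbb E[(\chi(T)-\chi(t_0))U]<0.\qquad ∎$$

*Remarks.* (a) The error in [10] lies in its Proposition 3.1. There the conditional covariance at scale $t$ is formed from the vectors $g_i(t^{-1/2}y)$, whereas the vectors actually used are $g_i(y)$. This makes the chosen branch appear to be independent of $T$.

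(b) Formula (5) does give (2) when $\nu$ is a point mass, and when $E$ is homogeneous of a degree $a$ with $\mathbb ET^{a/2}<\infty$. It also shows that adaption does not help when one subspace minimizes $\psi(t,\cdot)$ for all $t$. This is the case in [10, Proposition 3.4], which concerns the Hilbert norm and unrestricted information.

## 3. Non-adaptive Information Built from Branches

In this section $p$ is a continuous seminorm on $\mathscr H$ with
$$\operatorname{codim}\ker(p\circ A)>n.\tag{7}$$
Infinite codimension is allowed. If (7) fails, $n$ suitable functionals determine $Af$ modulo the kernel of $p$.

We begin with the planar problem. A *positive form* is a function $\ell(x)=ax_1+bx_2$ on $\mathbb R^2$ with $a,b\ge0$.

**Lemma 3.1.** *Let $P\subset\mathbb R_+^2$ be nonempty and bounded, let $k\ge2$, and let $0<c<\cos(\pi/2k)$. There is a set $P_0\subset P$ of at most $k$ points such that $\max_{P_0}\ell\ge c\sup_P\ell$ for all positive forms $\ell$.*

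*Proof.* If $P$ lies on an axis, one point suffices. Otherwise rescale so that both coordinates have supremum 1 on $P$. Then $\sup_P\ell\ge(a+b)/2$, so the maximum of $\ell$ on a finite $\varepsilon$-net of $P$ is at least $(1-2\varepsilon)\sup_P\ell$. It is therefore enough to treat a finite set $P$, not on an axis, with $c=\cos(\pi/2k)$.

For $0\le v\le1$ put $\ell_v(x)=(1-v)x_1+vx_2$ and $h(v)=\max_P\ell_v>0$. As $h$ is convex, the sets
$$J_x=\{v\in[0,1]:\ell_v(x)\ge c\,h(v)\},\qquad x\in P,$$
are closed intervals, possibly empty. They cover $[0,1]$, and we must show that $k$ of them suffice.

Suppose not. Let $v_0=0$. Given $v_i$, select among the intervals containing it one with the largest right endpoint $t_i$. If $t_i<1$, take $v_{i+1}>t_i$ so close to $t_i$ that every interval containing $v_{i+1}$ contains $t_i$. The first $i+1$ selected intervals cover $[0,t_i]$, so $t_i<1$ for $i<k$. We obtain points $v_0<\dots<v_k$, no two of which lie in the same $J_x$.

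Let $x^i$ maximize $\ell_{v_i}$ on $P$, and let $a_i,b_i$ be the coefficients of $\ell^i=\ell_{v_i}/h(v_i)$. Then $\ell^i(x^i)=1$. For $i\ne j$ we have $\ell^i(x^j)<c$, because $J_{x^j}$ contains $v_j$ and hence not $v_i$. The vectors
$$w_i=\Big(\sqrt{a_ix^i_1},\sqrt{b_ix^i_2}\Big),\qquad 0\le i\le k,$$
are unit vectors in $\mathbb R^2_+$. For $i\ne j$ the Cauchy–Schwarz inequality gives
$$(w_i,w_j)=\sqrt{a_ix^j_1}\sqrt{a_jx^i_1}+\sqrt{b_ix^j_2}\sqrt{b_jx^i_2}\le\sqrt{\ell^i(x^j)\,\ell^j(x^i)}<\cos\frac{\pi}{2k}.$$
But among $k+1$ unit vectors in a quadrant, two make an angle of at most $\pi/2k$. ∎

Define the positive increasing function $\omega$ by $\mathbb P(|\gamma|\le\omega(u))=\Phi(u)$. Then $\omega(u)\ge u$. Let $\sigma_F^2$ be the supremum of $\mathbb E\,l(Z_F)^2$ over the linear functionals $l$ with $|l|\le p$. Part (a) of the next lemma is a known consequence of Ehrhard's work.

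**Lemma 3.2.** (a) *For each finite dimensional $F$ there is a nondecreasing, convex, $\sigma_F$-Lipschitz function $q_F\ge\sigma_F\,\omega$ on $\mathbb R$ such that $p(Z_F)$ has the law of $q_F(\gamma)$. If $F\subset F'$, then $q_{F'}\le q_F$. The function $\omega$ is 1-Lipschitz.*

(b) *There is $\sigma_*>0$ such that $\sigma_F\ge\sigma_*$ whenever $\dim F\le n$.*

*Proof.* (a) If $\sigma_F=0$, then $p(Z_F)=0$ almost surely by separability, and we take $q_F=0$. Otherwise put $\Psi(B)=\Phi^{-1}(\mathbb P(Z_F\in B))$. For closed convex sets $B,B'$ of positive measure, Ehrhard's inequality and the Gaussian isoperimetric inequality [1, Sects. 4.2, 4.3] give
$$\Psi(\theta B+(1-\theta)B')\ge\theta\Psi(B)+(1-\theta)\Psi(B'),\qquad \Psi(B+sK)\ge\Psi(B)+s.$$
Here $0\le\theta\le1$, $s\ge0$, and $K$ is the unit ball of the Cameron–Martin space of $Z_F$, on which $p\le\sigma_F$.

Let $h(t)=\Psi(\{p\le t\})$ for $t>0$. It is finite, because
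$$0<\mathbb P(p(Z_F)\le t)\le\mathbb P(\sigma_F|\gamma|\le t).\tag{8}$$
By the two inequalities, $h$ is concave and $h(t+s\sigma_F)\ge h(t)+s$. By (8), $h(0+)=-\infty$. Hence $h$ is an increasing bijection onto $\mathbb R$, and $q_F=h^{-1}$ is convex and $\sigma_F$-Lipschitz. The bound $q_F\ge\sigma_F\omega$ follows from (8), and monotonicity in $F$ from (4). The same argument applied to $|\gamma|$ gives the statement on $\omega$.

(b) By (7) and the Hahn–Banach theorem there are $l_0,\dots,l_n$ with $|l_i|\le p$ such that the $l_i\circ A$ are linearly independent. Consider the combinations $l=\sum\alpha_il_i$ with $\sum|\alpha_i|=1$. By compactness and the injectivity of $C$, the variance of $l(AG)$ is at least some $\sigma_*^2>0$. If $\dim F\le n$, one such $l$ vanishes on $ACF$, and then $l(Z_F)=l(AG)$. ∎

Now fix a nonempty family $\mathscr F$ of subspaces of dimension at most $n$, an integer $k\ge2$, and $0<c<\cos(\pi/2k)$.

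**Lemma 3.3.** *Let $J$ be an interval and $z:J\to\mathbb R^2_+$. Suppose that functions $Q_F:J\to\mathbb R_+$ are given for all finite dimensional $F$, and that*

(i) *$Q_{F'}\le Q_F$ whenever $F\subset F'$;*

(ii) *for every $F$ and $u\in J$ there is a positive form $\ell$ with $\ell\circ z\le Q_F$ on $J$ and equality at $u$;*

(iii) *$Q_F>0$ for $F\in\mathscr F$, and the set $P=\{z(u)/Q_F(u):u\in J,\ F\in\mathscr F\}$ is bounded.*

*Then some sum $F^*$ of $k$ members of $\mathscr F$ satisfies $cQ_{F^*}\le Q_F$ on $J$ for all $F\in\mathscr F$.*

*Proof.* Lemma 3.1 selects points $z(u_i)/Q_{F_i}(u_i)$, $1\le i\le k$, repetitions being allowed. Put $F^*=F_1+\dots+F_k$. Given $u\in J$, take $\ell$ as in (ii) for $F^*$ and $u$. Then
$$\ell(z(u_i))\le Q_{F^*}(u_i)\le Q_{F_i}(u_i).$$
So $\ell\le1$ at the selected points, and therefore $c\ell\le1$ on $P$. Hence $cQ_{F^*}(u)=c\ell(z(u))\le Q_F(u)$ for all $F\in\mathscr F$. ∎

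We say that $N$ is *of class $\mathscr F$* if $F(y)\in\mathscr F$ for all $y$.

**Theorem 3.4.** *Let $p$ be a continuous seminorm satisfying (7), let $\mathscr F$ be a nonempty family of subspaces of dimension at most $n$, let $k\ge2$, and let $0<c<\cos(\pi/2k)$.*

(a) *There is non-adaptive information $N^*$, whose functionals span a sum of $k$ members of $\mathscr F$, such that*
$$r_c(N^*)\le r(N)$$
*for every $\nu$, every $N$ of class $\mathscr F$, and every $E=H\circ p$ with $H:\mathbb R_+\to\mathbb R_+$ convex and nondecreasing.*

(b) *For each integer $j\ge1$ there is non-adaptive information $N^*$, whose functionals span a sum of $jk$ members of $\mathscr F$, such that*
$$r_c(N^*)\le(1+1/j)\,r(N)$$
*for every $\nu$, every $N$ of class $\mathscr F$, and every $E=H\circ p$ with $H:\mathbb R_+\to\mathbb R_+$ nondecreasing.*

*In both cases $r_c(N^*)$ is attained by the linear spline algorithm.*

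*Proof.* (a) We apply Lemma 3.3 with $J=\mathbb R$ and
$$Q_F(u)=\int_u^\infty q_F\,d\Phi,\qquad z(u)=\Big(\int_u^\infty d\Phi(x),\ \int_u^\infty x\,d\Phi(x)\Big).$$
Both coordinates of $z$ are positive. Condition (i) follows from Lemma 3.2. So does (iii), since for $F\in\mathscr F$
$$Q_F(u)\ge\sigma_*\int_u^\infty\omega\,d\Phi\ge\sigma_*\max\{z_1(u)\,\mathbb E|\gamma|,\ z_2(u)\}.$$

To verify (ii), fix $F$ and $u$ and write $q=q_F$. Let $a+bx$ be the affine function that agrees with $q$ at $u$ and satisfies
$$\int_u^\infty(q(x)-a-bx)\,d\Phi(x)=0.\tag{9}$$
Its slope is a weighted mean of the quotients $(q(x)-q(u))/(x-u)$, $x>u$. Therefore $0\le q'_+(u)\le b\le\sigma_F$. The intercept $a=q(u)-bu$ is nonnegative. This is evident for $u\le0$, and for $u>0$ it follows from $q(u)\ge\sigma_Fu$.

The difference quotients of $q$ at $u$ are nondecreasing. Hence $q(x)-a-bx$ is nonnegative for $x<u$, while for $x>u$ it is first nonpositive and then nonnegative. Together with (9), this shows that its integral over every half line $[w,\infty)$ is nonnegative. This is (ii).

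We obtain $F^*$ with $cQ_{F^*}\le Q_F$ for all $F\in\mathscr F$. Since $q_{F^*}$ is nondecreasing, for $\tau\ge0$ we have
$$\mathbb E\,(cq_{F^*}(\gamma)-\tau)_+=\sup_u\int_u^\infty(cq_{F^*}-\tau)\,d\Phi\le\mathbb E\,(q_F(\gamma)-\tau)_+ .$$
A convex nondecreasing function on $\mathbb R_+$ is a constant plus an integral of the functions $(\cdot-\tau)_+$ against a positive measure. Applying this to $H(\sqrt t\,\cdot)$ gives
$$\psi(c^2t,F^*)\le\psi(t,F),\qquad t>0,\ F\in\mathscr F.\tag{10}$$
Let $N^*$ evaluate a basis of $F^*$. Substitute $t=T$ and $F=F(NX)$ in (10), and use (5).

(b) Define $u_0=0$ and $u_i=u_{i-1}-\omega(u_{i-1})$. Put $J_0=[0,\infty)$ and $J_i=[u_i,u_{i-1}]$ for $i\ge1$. Then
$$\omega(u)\ge u-u_i,\qquad u\in J_i.\tag{11}$$
For $i=0$ this was noted above. For $i\ge1$ it holds because $u-\omega(u)$ is nondecreasing.

On $J_i$ we apply Lemma 3.3 with $Q_F=q_F$ and $z(u)=(1,u-u_i)$. Condition (i) is part of Lemma 3.2. A supporting line of $q_F$ at $u\in J_i$ has slope $b\in[0,\sigma_F]$. By (11), its value at $u_i$ is
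$$q_F(u)-b(u-u_i)\ge\sigma_F\big(\omega(u)-(u-u_i)\big)\ge0.$$
This proves (ii). Condition (iii) follows from $q_F(u)\ge\sigma_*\max\{\omega(u_i),u-u_i\}$, valid on $J_i$ for $F\in\mathscr F$.

Let $F^*$ be the sum of the spaces obtained for $i=0,\dots,j-1$. Then $cq_{F^*}\le q_F$ on $[u_{j-1},\infty)$ for all $F\in\mathscr F$. Since $u\mapsto H(c\sqrt t\,q_{F^*}(u))$ is nondecreasing,
$$\psi(c^2t,F^*)\le\mathbb E\big[H(c\sqrt t\,q_{F^*}(\gamma))\mid\gamma\ge u_{j-1}\big]\le\frac{\psi(t,F)}{1-\Phi(u_{j-1})}.\tag{12}$$

It remains to estimate $\Phi(u_{j-1})$. The definition of $\omega$ gives $\Phi(u)\le\sqrt{2/\pi}\,\omega(u)$. The concavity of $\log\Phi$ gives $(\log\Phi)'\ge\sqrt{2/\pi}$ on $(-\infty,0]$. Hence $\Phi(u_{i+1})\le\Phi(u_i)e^{-\Phi(u_i)}$, and so $1/\Phi(u_{i+1})\ge1/\Phi(u_i)+1$. As $\Phi(u_0)=1/2$, we get $\Phi(u_{j-1})\le1/(j+1)$. Now (12) and (5) complete the proof. ∎

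The choice $\mathscr F=\{F(y):y\in\mathbb R^n\}$ gives (3).

The theorem can also be expressed through minimal errors. Let $Y=p(AX-\varphi NX)$. For convex nondecreasing $H$ with $H(0)=0$, the *Orlicz error* is $\inf\{\lambda>0:\mathbb EH(Y/\lambda)\le1\}$. The *probabilistic error* at level $\delta$ is $\inf\{\lambda>0:\mathbb P(Y>\lambda)\le\delta\}$.

Fix any nonempty class $\Lambda\subset\mathscr H$ of permitted functionals. Let $e_n^{\rm ad}$ be the infimum of the error over all methods using $n$ adaptively chosen members of $\Lambda$. Let $e_n^{\rm lin}$ be the infimum over the linear non-adaptive ones.

**Corollary 3.5.** *Assume (7), and let $k\ge2$ and $j\ge1$. For the Orlicz error and the probabilistic error, respectively,*
$$e^{\rm lin}_{kn}\le\frac{e^{\rm ad}_n}{\cos(\pi/2k)},\qquad e^{\rm lin}_{jkn}\big((1+1/j)\delta\big)\le\frac{e^{\rm ad}_n(\delta)}{\cos(\pi/2k)}.$$
*In particular $e^{\rm lin}_{2n}\le\sqrt2\,e^{\rm ad}_n$ for every Orlicz error.*

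*Proof.* Let $\mathscr F$ consist of the spans of $n$ members of $\Lambda$. Apply Theorem 3.4(a) to $H(\cdot/\lambda)$ and Theorem 3.4(b) to $1_{(\lambda,\infty)}$. Then let $c$ increase to $\cos(\pi/2k)$. ∎

*Remark.* Inequalities (10) and (12) hold separately for each $t$ and each $F\in\mathscr F$. The theorem therefore remains valid when the adaptive method is randomized, and even when it is told the value of $T$.

## 4. Lower Bounds

The examples below are built from disjoint blocks of $M$ coordinates. We write $f^i\in\mathbb R^M$ for the vector of coordinates of $f$ in block $i$. For $s\ge2$ and $x\in\mathbb R^M$ put
$$|x|_s=\Big(\frac{1}{M\,\mathbb E|\gamma|^s}\sum_l|x_l|^s\Big)^{1/s}.$$

**Lemma 4.1.** *Let $\zeta$ be a centred Gaussian vector in $\mathbb R^M$ with covariance $R\le I$, and put $\rho=(M^{-1}\sum_lR_{ll}^{s/2})^{1/s}$. Then*
$$\mathbb P\big(\big||\zeta|_s-\mathbb E|\zeta|_s\big|>t\big)\le2\exp(-t^2M^{2/s}/2),\qquad \big|\mathbb E|\zeta|_s-\rho\big|\le K_sM^{-1/s},$$
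*where $K_s$ depends only on $s$.*

*Proof.* A 1-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2}$ [2, Theorem 5.6]. The map $x\mapsto|R^{1/2}x|_s$ is $M^{-1/s}$-Lipschitz, which gives the first estimate. By integration, $|\zeta|_s-\mathbb E|\zeta|_s$ has $L_s$-norm at most $K_sM^{-1/s}$. The $L_s$-norm of $|\zeta|_s$ is $\rho$. ∎

**Theorem 4.2.** *Let $A=I$, let $k\ge1$ be an integer, and let $1\le\beta<k+1$ and $c,D>0$. Let $H$ be either $(\cdot-1)_+$ or $1_{(1,\infty)}$.*

(a) *Suppose $c>\cos(\pi/2k)$. There are a measure $\nu$ with $k+1$ atoms, information $N$ evaluating some number $n$ of coordinates, and a continuous seminorm $p$ satisfying (7), such that for $E=H\circ p$*
$$\inf_{N'}r_c(N')>D\,r(N).\tag{13}$$
*The infimum is over all non-adaptive $N'$ consisting of at most $\beta n$ coordinates.*

(b) *Suppose*
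$$c^2\Big(1-\frac{\beta}{k+1}\sin^2\frac{\pi}{2k}\Big)>\cos^2\frac\pi{2k}.\tag{14}$$
*Then the same conclusion holds with arbitrary functionals permitted in both $N$ and $N'$.*

*Proof.* We treat the two cases together. Choose $0<\alpha<\pi/2k$ and $s\ge2$ such that $c\rho_*>\cos\alpha$, where
$$\rho_*=\Big(1-\frac\beta{k+1}\Big)^{1/s}\ \text{ in (a)},\qquad s=2,\quad\rho_*=\Big(1-\frac{\beta\sin^2\alpha}{k+1}\Big)^{1/2}\ \text{ in (b)}.$$
Choose angles $\theta_i=\theta_0+i\alpha$, $0\le i\le k$, in $(0,\pi/2)$, and put $v_i=\tan\theta_i$. Fix $0<\varepsilon<v_0$ so small that
$$\tau:=\cos\alpha+2\varepsilon<c(\rho_*-3\varepsilon).$$
Let $M$ be large and $L=\log M$. Using $k+1$ blocks, define
$$p(f)=\frac1\tau\max_{0\le i\le k}\Big(\cos\theta_i\,|f^i|_s+\sin\theta_i\,\frac{\|f^i\|_\infty}{L}\Big),\qquad \nu(\{\cos^2\theta_j\})=\frac{e^{L^2v_j^2/2}}{W}\quad(0\le j\le k),$$
where $W$ is the normalizing constant. We call a probability *negligible* if it is $O(\exp(-M^\eta))$ for some $\eta>0$. It is then $o(e^{-KL^2})$ for every $K$.

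*The adaptive information.* First evaluate $\lceil\sqrt M\rceil$ coordinates outside the blocks. Guess the index $j$ for which $\cos\theta_j$ is nearest to their root mean square. By Lemma 4.1 the guess is wrong with negligible probability, conditionally on each value of $T$.

In (a), go on to evaluate all coordinates of block $j$. In (b), put $m=\lceil M\sin^2\alpha\rceil$. By Horn's theorem [7] there is an orthogonal projection of rank $m$ on $\mathbb R^M$ whose diagonal entries all equal $m/M$. Evaluate block $j$ against an orthonormal basis of its range. Thus $n/M\to1$ in (a) and $n/M\to\sin^2\alpha$ in (b), and (7) holds for large $M$.

Condition on $T=\cos^2\theta_j$. If the guess is correct, the spline error is $\cos\theta_j\,Z$, where $Z$ is centred Gaussian. The coordinates of $Z^i$ have standard deviation at most $\kappa_i$, with $\kappa_j=\cos\alpha$ and $\kappa_i=1$ for $i\ne j$. Consider the event that the guess is correct and
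$$|Z^i|_s\le\kappa_i+\varepsilon,\qquad\|Z^i\|_\infty\le\kappa_iL(v_j+\varepsilon),\qquad 0\le i\le k.$$
By Lemma 4.1 and a union bound, its complement has probability at most $2(k+1)Me^{-L^2(v_j+\varepsilon)^2/2}$ plus a negligible term. Since $M=e^L$ and $\varepsilon<v_j$, this is at most
$$\exp\big(-L^2(v_j^2/2+\varepsilon^2)\big)\tag{15}$$
for large $M$. On the event itself,
$$\tau\,p(\cos\theta_j\,Z)\le\max_i\kappa_i\cos(\theta_i-\theta_j)+2\varepsilon\le\tau,$$
so that $E$ vanishes at the error.

Each fixed moment of $p(G)$ is bounded uniformly in $M$, again by Lemma 4.1 and a union bound. By (4), the same is true of the conditional moments of the seminorm of the spline error. Since $H(t)\le t$, Hölder's inequality with a sufficiently high moment and (15) show that the conditional expected error is $o(e^{-L^2v_j^2/2})$. Summing over the atoms of $\nu$ gives
$$r(N)=o(1/W).\tag{16}$$

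*The non-adaptive information.* Let $N'$ be given, and let $F$ be the span of its functionals. In (a), some block contains at most $\beta n/(k+1)$ of the evaluated coordinates. In (b), by (6), the covariance of some block of $Z_F$ satisfies $\operatorname{tr}(I-R)\le\beta n/(k+1)$. Call this block $j$, and put $\zeta=Z_F^j$.

In both cases the number $\rho$ of Lemma 4.1 is at least $\rho_*-\varepsilon$ for large $M$. Moreover, some coordinate of $\zeta$ has standard deviation at least $\rho$. Hence the event
$$|\zeta|_s\ge\rho-\varepsilon,\qquad\|\zeta\|_\infty\ge\rho L(v_j-\varepsilon)$$
has probability at least $\mathbb P(|\gamma|\ge L(v_j-\varepsilon))$ minus a negligible term. This exceeds $e^{-L^2v_j^2/2}$ for large $M$, uniformly in $N'$. On this event
$$\tau\,p(\cos\theta_j\,Z_F)\ge\rho-2\varepsilon\ge\rho_*-3\varepsilon.$$
Keeping only the atom $\cos^2\theta_j$ in (5), we find
$$r_c(N')\ge W^{-1}H\big(c(\rho_*-3\varepsilon)/\tau\big).$$
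The last factor is positive and independent of $M$. With (16) this proves (13). ∎

*Remarks.* (a) Take $\beta=k$ in part (a). Any $k$ branches of $N$ contain at most $kn$ coordinates. So (3) fails for $c>\cos(\pi/2k)$, even with an arbitrary constant factor on the left. The same is true of Theorem 3.4(b) with $j=1$.

(b) Multiplying $H=(\cdot-1)_+$ by a constant, we can arrange that $r(N)\le1<\inf r_c(N')$. Hence the Orlicz constant in Corollary 3.5 is best possible for the class of coordinates. It remains so when $kn$ is replaced by $\beta n$ for any $k\le\beta<k+1$.

(c) For $k=1$, condition (14) holds for all $c>0$ and $1\le\beta<2$. Thus no uniform comparison is possible with $\beta n$ arbitrary functionals when $\beta<2$.

(d) For any $\beta\ge1$, take $k=\lceil2\beta\rceil-1$ and $x=\sin^2(\pi/2k)\ge k^{-2}>1/(4\beta^2)$. Since $(1-x)/(1-x/2)\le1-x/2$, condition (14) holds for $c\ge1-1/(16\beta^2)$. So for unrestricted information and $\beta\ge2$, the least possible loss $1-c$ is of exact order $\beta^{-2}$. I have not determined its exact value, nor the best factor in Theorem 3.4(b).

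The level sets of $H\circ p$ are dilates of one another. Our last result shows what remains of the comparison without this assumption.

**Theorem 4.3.** (a) *Suppose that the support of $\nu$ is bounded, with largest point $b$. For every $A$, every allowable $E$, every $N$, and $0<c<1$,*
$$\inf_y r_c(N_y)\le\frac{r(N)}{\nu([c^2b,b])}.$$

(b) *Suppose that the support of $\nu$ is unbounded. Let $A=I$, $\beta\ge1$, and $c,D>0$. There are a continuous, even, convex $E$ and information $N$ with some number $n$ of functionals such that $r(N)<1/D$, while $r_c(N')\ge1$ for all non-adaptive $N'$ with at most $\beta n$ functionals.*

*Proof.* (a) By (5) and the monotonicity of $\psi$ in $t$,
$$r_c(N_y)\le\psi(c^2b,F(y)),\qquad r(N)\ge\nu([c^2b,b])\inf_y\psi(c^2b,F(y)).$$

(b) Put $V=\sqrt T$, $K=\lceil4\beta\rceil$, and $b_1=1$. For $j=1,\dots,K$ choose successively $w_j>0$ and $b_{j+1}>b_j$ such that
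$$w_j\,\mathbb E(cV/2-b_j)_+=1,\qquad w_j\,\mathbb E(2V-b_{j+1})_+<\frac1{KD}.$$
This is possible because $V$ is unbounded and integrable. Take blocks numbered $0,\dots,K$, and let
$$E(f)=\sum_{j=1}^Kw_j\big(|f^j|_2-b_j\big)_+.$$

The information $N$ evaluates block 0 and computes $\hat V=|X^0|_2$. It then evaluates block $j$ if $b_j\le\hat V<b_{j+1}$, and block 1 if there is no such $j$. Thus $n=2M$. Whenever block $j$ is not evaluated, $(\hat V-b_j)_+\le(2\hat V-b_{j+1})_+$. The spline algorithm therefore gives
$$r(N)\le\sum_{j=1}^Kw_j\,\mathbb E\Big[\big||X^j|_2-\hat V\big|+(2\hat V-b_{j+1})_+\Big].$$
By Lemma 4.1, each $|X^j|_2$, $0\le j\le K$, tends to $V$ in $L_1$ as $M\to\infty$. Hence $r(N)<1/D$ for large $M$.

Now let $N'$ be non-adaptive, with span $F$ of dimension at most $2\beta M$. By (6), some block $\zeta=Z_F^j$, $1\le j\le K$, has $\operatorname{tr}(I-R)\le M/2$. Then $\rho\ge2^{-1/2}$, so $\mathbb E|\zeta|_2\ge1/2$ for large $M$, uniformly in $N'$. By (5) and Jensen's inequality, applied conditionally on $V$,
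$$r_c(N')\ge w_j\,\mathbb E\big(cV|\zeta|_2-b_j\big)_+\ge w_j\,\mathbb E(cV/2-b_j)_+=1.\qquad ∎$$
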